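\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}

\title{Deep Neural Networks with General Activations:\\ From Function Values to Sobolev Norms in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a deep network which approximates the values of a function can be converted into one which also approximates its derivatives. If $f\in W^{n,p}([0,1]^d)$ is within $\eps$ of a network in $L^p$, then it is within $O(\eps^{1-m/n})$ of a comparable network in $W^{m,p}$, for general activation functions. Nothing is assumed about the weights or derivatives of the first network, and all losses are polynomial in $d$. Super-convergence in Sobolev norms is a special case. We then remove the extra smoothness. Under a mild integrability assumption, approximation in $W^{m,p}$, $p<\infty$, avoids the curse of dimensionality exactly when the derivatives of order $m$ can be approximated separately in $L^p$ without it. Finally, for elliptic equations with smooth, approximable matrix coefficients and bounded sources, the solution can be approximated in $H^2$ at polynomial cost if and only if the source can be approximated in $L^2$ at polynomial cost.
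\end{abstract}

\section{Introduction}

Neural-network solvers for partial differential equations (PDEs) minimize losses that contain derivatives of the network. A model problem is
\begin{equation}\label{pde}
\cL u:=-\nabla\cdot(A\nabla u)+cu=F\quad\text{in }\Omega=[0,1]^d,
\end{equation}
with periodic boundary conditions. The Deep Ritz method \cite{EY} measures the error of a network $\phi$ in $H^1$. Physics-informed neural networks (PINNs) \cite{RPK} use the residual $\|\cL\phi-F\|_{L^2}$, which involves two derivatives. The analysis of either method therefore begins with approximation in a Sobolev norm.

Most of the approximation theory of networks concerns function values. This includes the super-convergence rate $(NL)^{-2n/d}$ of ReLU networks of width $N$ and depth $L$ \cite{LSYZ,Sie,Yang,Nag}, and most proofs that networks avoid the curse of dimensionality for PDEs \cite{GHJW,HJKN,GH}. Sobolev versions have been obtained by rebuilding the construction for each function class. Yang and He \cite{YH} do this for $W^{n,\infty}$ and general activations, and reach the rate $(NL)^{-2(n-m)/d}$ in $W^{m,\infty}$ up to logarithms.

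They point out that replacing the neurons of a ReLU network one at a time, which works in $L^\infty$ \cite{ZLZ}, does not carry over directly to Sobolev norms. There is also a more basic difficulty. An efficient network may be flat on most of the domain and extremely steep on the rest, so that even a perfect smooth copy of it has useless derivatives. We ask whether Sobolev approximation is really harder, for an individual function and in arbitrary dimension.

Two conditions on the activation $\sigma$ will be used.

\begin{condition}[Smooth cutoffs of order $m\ge1$]\label{c1}
We have $\sigma\in C^m(\R)$, and some sequence of $\sigma$-networks of fixed width and depth converges to $\relu^{m+1}$ in $C^m$ on every bounded interval.
\end{condition}

\begin{condition}[Pfaffian activation]\label{c2}
There are analytic functions $u_1,\dots,u_r$ on $\R$ such that each $u_i'$ is a polynomial in $x,u_1,\dots,u_i$, and $\sigma$ is a polynomial in $x,u_1,\dots,u_r$.
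\end{condition}

Condition~\ref{c1} is the $C^m$ form of the first of two properties isolated in \cite{YH}. Sigmoid, Tanh, Softplus, SiLU and GELU satisfy both conditions, for every $m$. Our first result is an interpolation inequality of Landau--Kolmogorov type for network approximation.

\begin{theorem}\label{t1}
Let $1\le m<n$ be integers and let $\sigma$ satisfy Condition~\ref{c1}. There is $C=C(\sigma,m,n)$ such that the following holds for all $d\ge1$, $1\le p\le\infty$ and $0<\eps\le M$. Let $f\in W^{n,p}(\Omega)$, and let $g$ be a ReLU network or a $\sigma$-network of width $N\ge2$ and depth $L$, with
\[
|f|_{W^{n,p}}\le M,\qquad \|f-g\|_{L^p}\le\eps .
\]
Then there is a $\sigma$-network $\phi$ of width $Cd^CN$ and depth $C(L+\log_N(M/\eps))$ such that
\[
\|f-\phi\|_{W^{k,p}}\le Cd^C\,\eps^{1-k/n}M^{k/n},\qquad k=0,1,\dots,m .
\]
\end{theorem}

In fixed dimension, width and depth grow only by constant factors as long as $\log_N(M/\eps)=O(L)$. Super-convergence in Sobolev norms is then an immediate consequence of the $L^p$ theory (Corollary~\ref{super}). The exponent is sharp (Remark~\ref{sharp}).

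To discuss high dimensions, call a family $(f_d)_{d\ge1}$ of functions on $[0,1]^d$ \emph{tractable} in a given norm if there is $C$ such that, for all $d$ and $0<\eps<1$, some $\sigma$-network of size at most $C(d/\eps)^C$ is within $\eps$ of $f_d$. If there are several functions for each $d$, one constant $C$ must serve for all of them. By Theorem~\ref{t1}, tractability in $L^p$ implies tractability in $W^{m,p}$ whenever $|f_d|_{W^{m+1,p}}$ grows polynomially. Our second result needs no additional derivative and gives a necessary and sufficient condition.

\begin{theorem}\label{t2}
Let $\sigma$ satisfy Conditions~\ref{c1} and~\ref{c2}, and let $\|f_d\|_{W^{m,q}}\le Cd^C$. Assume one of the following:
\begin{itemize}
\item[(a)] $1\le p<q\le\infty$;
\item[(b)] $p=q=\infty$, and the derivatives of order $m$ are H\"older continuous with a fixed exponent and with constant at most $\exp(Cd^C)$.
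\end{itemize}
Then $(f_d)$ is tractable in $W^{m,p}$ if and only if $(D^\alpha f_d)_{|\alpha|=m}$ is tractable in $L^p$.
\end{theorem}

The networks for the different derivatives need not be related. For $m=1$, the theorem says that a gradient field which can be approximated by arbitrary vector-valued networks can also be approximated by gradients of scalar networks, at polynomial cost.

Our third result is an elliptic regularity theorem for networks: solving \eqref{pde} gains two derivatives of approximability.

\begin{theorem}\label{t3}
Let $\sigma$ satisfy Condition~\ref{c1} with $m=2$, and Condition~\ref{c2}. For each $d$, let $A_d,c_d,F_d$ be $1$-periodic, with $A_d$ smooth and symmetric, $c_d$ smooth, and $F_d$ measurable. Suppose that, for some $1\le\kappa\le Cd^C$,
\[
A_d\succeq\kappa^{-1}I,\qquad c_d\ge\kappa^{-1},\qquad
\|(A_d)_{ij}\|_{W^{4,\infty}},\ \|c_d\|_{W^{4,\infty}},\ \|F_d\|_{L^\infty}\le\kappa,
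\]
and that $c_d$ and the entries of $A_d$ are tractable in $L^\infty$. Then the periodic solutions $(u_d)$ of \eqref{pde} are tractable in $H^2$ if and only if $(F_d)$ is tractable in $L^2$.
\end{theorem}

In particular, for a tractable source, networks of size polynomial in $d$ and $1/\eps$ make both the $H^1$ error and the PINN residual at most $\eps$. The source may be discontinuous and may oscillate on exponentially small scales.

The proof of Theorem~\ref{t1} never differentiates $g$. It evaluates $g$ only at grid points that are locally constant in $x$, and joins the resulting interpolation polynomials by a partition of unity with $d+1$ elements. The estimate is scale invariant, and working at scale $t$ costs only a factor $\log(1/t)$. It can therefore be applied separately on polynomially many dyadic scales. Condition~\ref{c2} ensures that a bounded network of polynomial size varies very little, in $L^p$, below these scales. This gives Theorems~\ref{t2} and~\ref{t3}.

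Section~\ref{further} discusses activations and earlier work, and Section~\ref{prelim} gathers the basic tools. The three theorems are proved in Sections~\ref{construct}, \ref{nosmooth} and~\ref{elliptic}.

\section{Further Discussions}\label{further}

\subsection{Activation functions covered by the conditions}

Table~\ref{tab} lists the scope of our results. The conditions are checked in Appendix~\ref{app}. By Lemma~\ref{emul} below, any $L^p$ tractability result for ReLU networks also holds for $\sigma$-networks, so it can serve as a hypothesis in Theorems~\ref{t2} and~\ref{t3}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Activations & Order & Theorems\\ \hline
Sigmoid, Tanh, $\arctan$, Softplus, SiLU, Mish, GELU & every $m$ & \ref{t1}, \ref{t2}, \ref{t3}\\ \hline
Softsign, CELU, ELU ($\alpha=1$) & $m=1$ & \ref{t1}\\ \hline
$\relu^{m+1}$ & $m$ & \ref{t1}\\ \hline
\end{tabular}
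\caption{Activations to which the results apply.}\label{tab}
\end{table}

\subsection{Related Work}

Sobolev error bounds for specific smoothness classes appear in \cite{GKP,GR,DLM,YH}, and recently for norm-constrained networks in \cite{LY} and for specially designed activations in \cite{LYZ}. The closest earlier transfer result that we know is due to De Ryck and Mishra \cite{DM}. They pass from $L^q$ estimates to PINN estimates by finite differences, and their bound involves a higher $C^\ell$ norm of the given network. That norm is in general infinite for ReLU networks, and is uncontrolled in constructions based on bit extraction. Theorem~\ref{t1} uses only the smoothness of the target.

For elliptic equations with variable matrix coefficients, Marwah, Lipton and Risteski \cite{MLR} obtain $L^2$ approximation for sources close to a low eigenspace. Chen, Lu and Lu \cite{CLL} obtain $H^1$ approximation by two-layer networks for Barron data. In both works the exponent of $d$ grows like $\log(1/\eps)$. Polynomial bounds are known for the Laplacian, with spectral Barron data in $H^1$ \cite{LLW} and by stochastic representations in $L^2$ \cite{GH}. These works use other boundary conditions, and some use much shallower networks, so Theorem~\ref{t3} does not contain them. To our knowledge it is the first result that combines polynomial size, general matrix coefficients and the $H^2$ norm, and the first whose hypothesis on the source is also necessary.

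Several ingredients are classical. We use the diagonally shifted grids of Kolmogorov \cite{Kol}, quasi-interpolation and Steklov means \cite{DL}, the sawtooth of Telgarsky \cite{Tel}, Maurey's sampling argument \cite{Pis}, and Khovanskii's bound \cite{Kho}. Hiding the corners of a sawtooth in the flat parts of a cutoff follows \cite{YH}. Section~\ref{elliptic} uses Levi's parametrix, Bernstein's method for derivative estimates, and the idea from \cite{GHJW} of realizing Monte Carlo schemes as networks.

\section{Preliminaries}\label{prelim}

We fix the following notation.

\textbf{1.} A network of width $N$ and depth $L$ has at most $L$ hidden layers, each with at most $N$ neurons, and an affine output. Its \emph{size} is $NL$, so its number of parameters is polynomial in $d$ and the size. Weights are arbitrary real numbers.

\textbf{2.} We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and set $\|f\|_{W^{m,p}}=\max_{|\alpha|\le m}\|D^\alpha f\|_p$ and $|f|_{W^{m,p}}=\max_{|\alpha|=m}\|D^\alpha f\|_p$. The other usual conventions differ by factors polynomial in $d$.

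\textbf{3.} Unless stated otherwise, $C$ is independent of the dimension, the accuracies and the network sizes. The symbol $P_d$ stands for a quantity of the form $Cd^C$. Both may change from line to line.

\textbf{4.} We write $H=1_{[0,\infty)}$, $\mathbf 1=(1,\dots,1)$, and $\{y\}$ for the coordinatewise fractional part. \emph{Clipping} $g$ at level $R$ means replacing it by $\max(-R,\min(g,R))$.

\textbf{5.} In a \emph{mixed} network each neuron uses either $\sigma$ or $\relu^{m+1}$. An \emph{extended} network may also use $\relu$ and $H$.

Translates of $x^{m+1}=\relu^{m+1}(x)+(-1)^{m+1}\relu^{m+1}(-x)$ span the polynomials of degree at most $m+1$. So one mixed layer of bounded width computes $x$, $x^2$ and $xy$ exactly. It also computes
\[
\Theta(x)=\frac1{(m+1)!}\sum_{l=0}^{m+1}(-1)^l\binom{m+1}{l}\relu^{m+1}\bigl((m+1)x-l\bigr).
\]
This is the distribution function of the mean of $m+1$ independent uniform variables on $[0,1]$. It is nondecreasing and $C^m$, and equals $0$ for $x\le0$ and $1$ for $x\ge1$. The mixed network $r_\delta(x)=x\Theta(x/\delta)$ is within $\delta$ of $\relu$ and equals it outside $(0,\delta)$.

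\begin{lemma}\label{emul}
Assume Condition~\ref{c1}, and let $g$ have width $N$ and depth $L$. Then $g$ is a limit of $\sigma$-networks of width $CN$ and depth $CL$:
\begin{itemize}
\item[(a)] in $C^m(\Omega)$, if $g$ is mixed;
\item[(b)] in $C(\Omega)$, if $g$ is extended and does not use $H$;
\item[(c)] in $L^p(\Omega)$ for $p<\infty$, if $g$ is extended and bounded on $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace each $\relu^{m+1}$ neuron by the networks of Condition~\ref{c1}. To equalize depths, choose $a$ with $\sigma'(a)\ne0$ and insert copies of $(\sigma(a+\delta x)-\sigma(a))/(\delta\sigma'(a))$, which tends to $x$ in $C^m_{\rm loc}$ as $\delta\to0$. By the chain rule and uniform continuity on compact sets, composition of $C^m$ maps is continuous in $C^m_{\rm loc}$.

(b) Replace $\relu$ by $r_\delta$, let $\delta\to0$, and use (a).

(c) Replace $H(x)$ by $\relu(kx+1)-\relu(kx)$. For each fixed input, induction over the layers shows that the output is unchanged once $k$ is large. Clip the output at level $\sup_\Omega|g|$, then use dominated convergence and (b).
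\end{proof}

\begin{lemma}\label{sample}
Let $X,\tilde X$ be jointly measurable random functions on $\Omega$, and let $0<\eta\le M$.
\begin{itemize}
\item[(a)] Let $1\le p\le q$ and $1<q<\infty$. Suppose $\E\|X\|_q^q\le M^q$ and $\E\|X-\tilde X\|_p\le\eta$. Then an average of at most $C(M/\eta)^C$ realizations of $\tilde X$ is within $2\eta$ of $\E X$ in $L^p$, where $C=C(q)$.
\item[(b)] Suppose $|X|\le M$, $|X-\tilde X|\le\eta$, and $|X(x)-X(x')|\le\eta$ whenever $|x-x'|_\infty\le2^{-J}$, where $J\ge1$ is an integer. Then an average of at most $CdJ(M/\eta)^2$ realizations of $\tilde X$ is within $4\eta$ of $\E X$ uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
Take $K$ independent copies of $(X,\tilde X)$. In (a), the Marcinkiewicz--Zygmund inequality, integrated over $\Omega$, gives
\[
\E\Bigl\|\frac1K\sum_{i=1}^KX_i-\E X\Bigr\|_q^q\le C_qM^qK^{\max(1,q/2)-q}.
\]
For suitable $K$ in the stated range, the expected $L^p$ error of $K^{-1}\sum\tilde X_i$ is therefore at most $2\eta$. In (b), Hoeffding's inequality and a union bound give a sample for which $K^{-1}\sum X_i$ is within $\eta$ of $\E X$ at all $(2^J+1)^d$ points of the grid of mesh $2^{-J}$. Passing to arbitrary points costs $2\eta$, and passing to $\tilde X$ costs $\eta$.
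\end{proof}

\begin{lemma}\label{var}
Assume Condition~\ref{c2}. A $\sigma$-network of size $S$, clipped at level $R$, has total variation at most $R\,2^{CS^2}$ along every line.
\end{lemma}

\begin{proof}
We use Khovanskii's bound \cite{Kho} in one variable. For a chain as in Condition~\ref{c2}, of length $r$ and with defining polynomials of degree at most $a$, a polynomial of degree $b$ in $x$ and the chain has at most $2^{r(r-1)/2}b(a+b)^r$ nondegenerate zeros.

Restrict the network $g$ to a line. Compose $u_1,\dots,u_r$ with each pre-activation, in the order of the layers. This gives a chain of length at most $CS$, and $g$ is a polynomial in it and the line parameter. Degrees grow at most by a constant factor per layer, so they are at most $2^{CS}$. Hence $g$ takes each regular value at most $2^{CS^2}$ times. Almost every value is regular by Sard's theorem, and the variation of the clipped function is $\int_{-R}^R\#\{g=\lambda\}\,d\lambda$.
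\end{proof}

\section{Construction of Deep Networks for $W^{m,p}$-Approximation}\label{construct}

We build an approximant that is exactly a mixed network, and apply Lemma~\ref{emul} once at the end. Throughout this section $\nu=d+1$.

\subsection{Exact cutoffs and rounding}

Define
\[
\rho(y)=1-\Theta\bigl(6\nu\dist(y,\Z)-1\bigr).
\]
This function is $C^m$, takes values in $[0,1]$, and satisfies $|\rho^{(k)}|\le C\nu^k$ for $k\le m$. It equals $1$ if $\dist(y,\Z)\le1/(6\nu)$, and $0$ if $\dist(y,\Z)\ge1/(3\nu)$.

\begin{lemma}\label{round}
Let $a\ge2$ and $\ell\ge1$ be integers. There are two mixed networks of width $Ca$ and depth $C\ell$ such that, for $y\in[0,a^\ell/2]$, the first equals $\rho(y)$ and the second equals $\{y\}$ whenever $\rho(y)<1$.
\end{lemma}

\begin{proof}
Let $\Lambda(y)=\dist(y,2\Z)$ and $\gamma=1/(12\nu)$. On $[0,1]$ we have
\[
\psi(x):=ax+2\sum_{k=1}^{a-1}(-1)^k\relu(ax-k)=\Lambda(ax).
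\]
Since $\Lambda(y)\equiv\pm y\pmod 2$, it follows that $\Lambda(y)=\psi^{\circ\ell}(a^{-\ell}y)$ on $[0,a^\ell]$. In the $i$-th iteration, each argument of $\relu$ is congruent to $\pm a^{i-\ell}y$ modulo $1$. Its absolute value is thus at least $a^{-\ell}\dist(y,\Z)$. Replacing $\relu$ by $r_\delta$, with $\delta$ small, gives a mixed network $\tilde\Lambda$ such that on $[0,a^\ell]$
\[
|\tilde\Lambda-\Lambda|\le\gamma,\qquad \tilde\Lambda(y)=\Lambda(y)\ \text{ if }\dist(y,\Z)\ge\gamma .
\]

In the formula for $\rho$, replace $\dist(y,\Z)=\Lambda(2y)/2$ by $\tilde\Lambda(2y)/2$. Where these two numbers differ, both are within $\gamma$ of $0$ or both are within $\gamma$ of $1/2$. The value of $\rho$ is therefore unchanged.

If $\rho(y)<1$, then $\dist(y,\Z)>2\gamma$. So $\Lambda$ is affine with slope $\pm1$ on $[y,y+\gamma]$, and agrees with $\tilde\Lambda$ there. Consequently
\[
\{y\}=\tfrac12+\bigl(\tilde\Lambda(y)-\tfrac12\bigr)\frac{\tilde\Lambda(y+\gamma)-\tilde\Lambda(y)}{\gamma}.\qedhere
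\]
\end{proof}

\subsection{A partition of unity with $d+1$ elements}

Let $0<h\le1$ and $s\in[0,1)^d$. For $j=0,\dots,d$ put
\[
y_j(x)=\frac xh+s+\frac j\nu\mathbf 1,\qquad
\chi_j=1-\Theta\Bigl(\sum_{i=1}^d\rho(y_{j,i})\Bigr),\qquad
w_j=\Theta\Bigl(\sum_{l\le j}\chi_l\Bigr)-\Theta\Bigl(\sum_{l<j}\chi_l\Bigr).
\]
The sets on which $\lfloor y_j\rfloor$ is constant are the \emph{cells} of grid $j$.

\begin{lemma}\label{pou}
We have $\sum_jw_j=1$, and $|D^\beta w_j|\le P_dh^{-|\beta|}$ for $|\beta|\le m$. If $\rho(y_{j,i}(x))=1$ for some $i$, then $w_j(x)=0$. In particular, $w_j$ vanishes near the cell boundaries of grid $j$.
\end{lemma}

\begin{proof}
For fixed $i$, the numbers $y_{0,i},\dots,y_{d,i}$ are spaced by $1/\nu$ modulo $1$, so $\rho$ is nonzero at no more than one of them. There are $d$ coordinates and $d+1$ grids, so at each point some $\chi_j$ equals $1$. Hence $\sum_jw_j=\Theta(\sum_l\chi_l)=1$. If $\rho(y_{j,i})=1$, then $\chi_j=0$, and so $w_j=0$. The derivative bounds follow from the chain rule.
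\end{proof}

\subsection{From $L^p$ to $W^{m,p}$}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{emul}(b), we may assume that $g$ is a $\sigma$-network. If $p<\infty$, we may also assume that $f$ is smooth, after changing it by at most $\eps$ in $W^{n,p}$. These reductions cost constant factors. Set
\[
h=\frac{(\eps/M)^{1/n}}{2nd},\qquad\lambda=1-nh,
\]
so that $\lambda^d\ge1/2$.

\emph{The approximant.} Define
\[
z_j(x)=\lambda\bigl(x+h(\mathbf 1-\{y_j(x)\})\bigr).
\]
This point is constant on each cell of grid $j$. For a multi-index $\alpha$ with $|\alpha|<n$, the point $z_j+h\alpha$ lies in $\Omega$, because $\lambda(1+h)+(n-1)h\le1$. Also $|z_j+h\alpha-x|_\infty\le nh$. The polynomials
\[
\Phi_\alpha(y)=\binom{n-1-\sum_iy_i}{n-1-|\alpha|}\prod_{i=1}^d\binom{y_i}{\alpha_i},\qquad|\alpha|<n,
\]
satisfy $\Phi_\alpha(\beta)=\delta_{\alpha\beta}$ for $|\beta|<n$. They are thus a Lagrange basis of the polynomials of degree less than $n$. Each is a product of $n-1$ affine functions, and all its derivatives are bounded by $P_d$ on $[-n,n]^d$. Let
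\[
Qg(x)=\sum_{j=0}^dw_j(x)\sum_{|\alpha|<n}g\bigl(z_j(x)+h\alpha\bigr)\,\Phi_\alpha\Bigl(\frac{x-z_j(x)}h\Bigr).
\]
The operator $Q$ is linear and reproduces polynomials of degree less than $n$.

\emph{Width and depth.} Apply Lemma~\ref{round} with $a=12ndN$ and $\ell=1+\lceil\log_N(M/\eps)\rceil$. Then $0\le y_{j,i}\le3/h\le a^\ell/2$ on $\Omega$. So every $w_j$ is computed exactly, and $z_j$ is computed exactly wherever $w_j\ne0$. Elsewhere the $j$-th summand is multiplied by zero. Thus $Qg$ equals a mixed network on all of $\Omega$. It consists of $Cd^2$ parallel networks from Lemma~\ref{round}, then $\nu\binom{d+n-1}{d}$ parallel copies of $g$, and a bounded number of further layers for $\Theta$ and the products. Its width is at most $P_dN$ and its depth at most $C(L+\ell)$.

\emph{The error.} Fix $x$, and let $T_x$ be the Taylor polynomial of $f$ at $x$ of degree $n-1$. For $|\beta|\le m$ we have $D^\beta(Qg-f)(x)=D^\beta[Q(g-T_x)](x)$. Each $z_j$ is locally constant on the support of $w_j$, so derivatives fall only on $w_j$ and $\Phi_\alpha$. Hence
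\begin{equation}\label{point}
|D^\beta(Qg-f)(x)|\le P_dh^{-|\beta|}E_s(x),\qquad
E_s(x)=\sum_{j,\alpha}\bigl|(g-T_x)(z_j(x)+h\alpha)\bigr|.
\end{equation}
If $p=\infty$, Taylor's theorem gives $E_s\le P_d(\eps+h^nM)\le P_d\eps$.

Let $p<\infty$ and write $z=z_j(x)+h\alpha$. Then
\[
|(g-T_x)(z)|\le|(g-f)(z)|+Ch^n\sum_{|\beta|=n}\int_0^1|D^\beta f(x+\tau(z-x))|\,d\tau .
\]
Choose $s$ uniformly at random. For each $x$, the vector $\xi=\{y_j(x)\}$ is then uniform on $[0,1)^d$. For fixed $\xi$ and $\tau$, the map $x\mapsto x+\tau(z-x)$ sends $\Omega$ into itself and has derivative $(1-\tau nh)I$. Its Jacobian is at least $\lambda^d\ge1/2$. By Fubini's theorem, every $G\in L^p$ satisfies
\[
\E_s\int_\Omega|G(x+\tau(z-x))|^p\,dx\le2\|G\|_p^p .
\]
Minkowski's inequality now gives $(\E_s\|E_s\|_p^p)^{1/p}\le P_d(\eps+h^nM)$. So $\|E_s\|_p\le P_d\eps$ for some $s$.

In both cases \eqref{point} yields $\|Qg-f\|_{W^{k,p}}\le P_dh^{-k}\eps\le P_d\eps^{1-k/n}M^{k/n}$ for $k\le m$. Finally, Lemma~\ref{emul}(a) replaces $Qg$ by a $\sigma$-network within $\eps$ in $C^m(\Omega)$.
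\end{proof}

\begin{corollary}\label{super}
Assume Condition~\ref{c1}, and fix $d$, $n>m$ and $1\le p\le\infty$. For all large $N$ and $L$, every $f\in W^{n,p}(\Omega)$ is within $C\|f\|_{W^{n,p}}(NL)^{-2(n-m)/d}$ in $W^{m,p}$ of a $\sigma$-network of width $CN$ and depth $CL$. Here $C$ may depend on $d$.
\end{corollary}

\begin{proof}
By \cite[Theorem 2.1]{Yang}, for all large $N,L$ some ReLU network of width $N$ and depth $L$ has $L^p$ error at most $\eps=M(NL)^{-2n/d}$, where $M=C\|f\|_{W^{n,p}}$. Since $\log_N(M/\eps)\le CL$, Theorem~\ref{t1} gives the claim.
\end{proof}

For $p=\infty$ and $C^m$ activations, this is the main theorem of \cite{YH} without its logarithmic factors. The same argument applies to Korobov spaces, which \cite{YH} leaves open. Mixed smoothness of order $n$ implies membership in $W^{n,p}$, so the $L^p$ rate $(NL)^{-2n}$ of \cite{LZ} becomes $(NL)^{-2(n-m)}$ in $W^{m,p}$, both up to logarithms.

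\begin{remark}\label{sharp}
Under Condition~\ref{c2}, the exponent $1-m/n$ cannot be improved. Let $d=1$ and $h=1/K$. Take a smooth $\psi$ supported in $(0,1/(m+1))$ with $\psi(x_0)\ne0$, and consider
\[
f(x)=h^n\sum_{k=0}^{K-1}\pm\psi(x/h-k).
\]
Theorem~\ref{t1} applies with $g=0$, $M=C$ and $\eps=Ch^n$, and gives size $O(\log K)$. Suppose that $\|f-\phi\|_{W^{m,1}}\le c_0h^{n-m}$, with $c_0$ small. Take the $m$-th differences of $f$ and $\phi$ with step $h/(m+1)$ at the points $h(k+x_0)$. A disagreement in sign forces the $L^1$ norm of $(f-\phi)^{(m)}$ on that cell to be at least $h^{n-m+1}/C$. So the signs agree at nine tenths of the points. These differences are themselves $\sigma$-networks, whose VC-dimension is polynomial in their size \cite{KM}. By Sauer's lemma, some choice of signs requires size at least $K^{1/C}$ for large $K$.
\end{remark}

\section{Approximation Results without Additional Smoothness}\label{nosmooth}

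We use Theorem~\ref{t1} in the following form. The scale $t$ does not appear in the error.

\begin{lemma}\label{scale}
Let $0<t\le1$ and $0<\eta\le M$. Suppose that $v\in W^{m+1,p}$, that $|v|_{W^{m+1,p}}\le M/t$, and that $t^{-m}v$ is within $\eta$ in $L^p$ of a $\sigma$-network of size $S$. Then some $\sigma$-network of size at most $P_dS\bigl(1+\log\frac M{\eta t}\bigr)$ is within $P_dM(\eta/M)^{1/(m+1)}$ of $v$ in $W^{m,p}$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{t1} with $n=m+1$, and with $\eta t^m$ and $M/t$ in place of $\eps$ and $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
If $\phi$ is a $\sigma$-network and $|\alpha|\le m$, then $D^\alpha\phi$ is a uniform limit on $\Omega$ of difference quotients of $\phi$. These are $\sigma$-networks at most $2^m$ times as wide. This proves necessity.

For sufficiency, write $f=f_d$. In case (a) we may assume $q<\infty$. In each case we use the corresponding part of Lemma~\ref{sample}. In case (b), all random functions below are H\"older continuous with constant at most $\exp(P_d)$, so that lemma applies with $J\le P_d+C\log(1/\eta)$. The integral identities below are immediate for smooth functions and extend by density.

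\emph{Step 1: lower derivatives.} Let $y$ be uniform on $\Omega$, and let $\theta$ be independent and uniform on $[0,1]$. Changing one coordinate at a time gives
\[
G(x)-\int_\Omega G=\E\sum_{i=1}^d(x_i-y_i)\,\partial_iG\bigl(x_1,\dots,x_{i-1},y_i+\theta(x_i-y_i),y_{i+1},\dots,y_d\bigr).
\]
When $x$ is also uniform, each argument of $\partial_iG$ has density at most $2$. Apply Lemma~\ref{sample}, where $\tilde X$ is obtained by replacing each $\partial_iG$ with an approximating network. Together with Lemma~\ref{emul}, this shows that $G$ is tractable in $L^p$ whenever the $\partial_iG$ are tractable in $L^p$ and have $L^q$ norms at most $P_d$. By downward induction, all $D^\beta f$ with $|\beta|\le m$ are tractable in $L^p$.

\emph{Step 2: the number of scales.} For $y\in\Omega$ and $0\le s\le1/(2d)$, let $\Gamma_{s,y}(x)=x+s(y-x)$. This maps $\Omega$ into itself with Jacobian at least $1/2$. Therefore
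\begin{equation}\label{hom}
\|G\circ\Gamma_{s,y}\|_r\le2\|G\|_r\quad(1\le r\le\infty),\qquad
\|G\circ\Gamma_{s,y}-G\|_1\le2s\sum_i\|\partial_iG\|_1 .
\end{equation}
Fix $0<\eps<1$. We claim that for some integer $J\le C(d/\eps)^C$,
\begin{equation}\label{modulus}
\|D^\beta f\circ\Gamma_{s,y}-D^\beta f\|_p\le7\eps\qquad
\bigl(|\beta|\le m,\ y\in\Omega,\ s\le2^{-J}/(2d)\bigr).
\end{equation}
In case (b) this follows from H\"older continuity. In case (a), clipping $D^\beta f$ at level $R$ changes it by at most $(R^{p-q}\|D^\beta f\|_q^q)^{1/p}$ in $L^p$. This is at most $\eps$ for some $R$ polynomial in $d/\eps$. Clipping is a contraction, so $D^\beta f$ is within $2\eps$ of a clipped network $g$ of polynomial size $S$. By Lemma~\ref{var} and \eqref{hom},
\[
\|g\circ\Gamma_{s,y}-g\|_p^p\le(2R)^{p-1}\cdot2sdR\,2^{CS^2}.
\]
The right side is at most $\eps^p$ for a polynomial $J$. The triangle inequality and \eqref{hom} give \eqref{modulus}.

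\emph{Step 3: decomposition.} Let $t_0=1/(2md)$ and $c_k=(-1)^{k+1}\binom mk$, so that $\sum_{k=1}^mc_k=1$. For $0<t\le t_0$ and uniform $y$, define
\[
\cS_tf=\sum_{k=1}^mc_k\,\E\,[f\circ\Gamma_{kt,y}],\qquad\text{so that}\qquad
D^\beta\cS_tf=\sum_{k=1}^mc_k(1-kt)^{|\beta|}\,\E\,[D^\beta f\circ\Gamma_{kt,y}].
\]
Put $t_j=2^{-j}t_0$. After increasing $J$ by $C\log(2d/\eps)$, \eqref{modulus} gives
\begin{equation}\label{tail}
\|f-\cS_{t_J}f\|_{W^{m,p}}\le C\eps+P_dt_J\le C\eps .
\end{equation}
Integration in $y_i$ shows that
\[
\partial_i\,\E\,[G\circ\Gamma_{s,y}]=\frac{1-s}s\,\E\Bigl[G\circ\Gamma_{s,y}\big|_{y_i=1}-G\circ\Gamma_{s,y}\big|_{y_i=0}\Bigr],
\]
and hence $|\cS_tf|_{W^{m+1,p}}\le P_d/t$. Moreover, $f-\cS_tf$ is an average of $m$-th differences of $f$. With $\theta$ now a sum of $m$ independent uniform variables on $[0,1]$,
\[
f-\cS_tf=t^m\E X_t,\qquad
X_t(x)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}(x-y)^\alpha D^\alpha f\bigl(\Gamma_{t\theta,y}(x)\bigr).
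\]
Write $\cS_{t_J}f=\sum_{j=0}^Jv_j$, where $v_0=\cS_{t_0}f$ and, for $j\ge1$,
\[
v_j=\cS_{t_j}f-\cS_{t_{j-1}}f=t_j^m\,\E\bigl[2^mX_{t_{j-1}}-X_{t_j}\bigr].
\]
Then $|v_j|_{W^{m+1,p}}\le P_d/t_j$ for every $j$.

\emph{Step 4: networks.} Each $t_j^{-m}v_j$, including $j=0$, is the expectation of a random function of $L^q$ norm at most $P_d$. That function is a sum of at most $P_d$ terms $D^\alpha f\circ\Gamma_{s,y}$, multiplied by polynomials of degree at most $m$ that are bounded by $P_d$ on $\Omega$. By Step 1, \eqref{hom}, and Lemmas~\ref{sample} and~\ref{emul}, for every $0<\eta<1$ the function $t_j^{-m}v_j$ is within $\eta$ in $L^p$ of a $\sigma$-network of size $C(d/\eta)^C$. This bound does not depend on $j$ or $J$.

Lemma~\ref{scale} gives a network within $P_d\eta^{1/(m+1)}$ of $v_j$ in $W^{m,p}$, of size polynomial in $d$, $1/\eta$ and $J$. Since $J$ is already fixed, we may choose $\eta$ so that $(J+1)P_d\eta^{1/(m+1)}=\eps$. Then $1/\eta$ is polynomial in $d/\eps$. The sum of the $J+1$ networks is a mixed network of polynomial size, and by \eqref{tail} it is within $C\eps$ of $f$ in $W^{m,p}$. Apply Lemma~\ref{emul}(a) and rescale $\eps$.
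\end{proof}

\section{Approximation Results for Elliptic Equations}\label{elliptic}

We work under the assumptions of Theorem~\ref{t3} and drop the index $d$. Powers of $\kappa$ are absorbed into $P_d$. Write
\[
\cL=-A:D^2-b\cdot\nabla+c,\qquad b_j=\sum_i\partial_iA_{ij}.
\]
By Theorem~\ref{t1}, the entries of $A$ are tractable in $W^{2,\infty}$. Taking difference quotients of the networks shows that $b$ is tractable in $L^\infty$.

\subsection{Estimates with polynomial constants}

\begin{lemma}\label{apriori}
\emph{(a)} Every periodic $w\in H^2$ satisfies $\|w\|_{H^2}\le P_d\|\cL w\|_2$.

\emph{(b)} If $w$ is smooth and periodic, $M\ge1$ and $\|\cL w\|_{W^{3,\infty}}\le M$, then $\|w\|_{W^{3,\infty}}\le P_dM$.
\end{lemma}

\begin{proof}
(a) We may assume that $w$ is smooth. Testing with $w$ gives $\|\nabla w\|_2^2+\|w\|_2^2\le\kappa\|\cL w\|_2\|w\|_2$. Testing with $-\partial_i^2w$ and integrating by parts gives
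\[
\kappa^{-1}\|\nabla\partial_iw\|_2\le d\kappa\|\nabla w\|_2+\|\cL w-cw\|_2 .
\]

(b) By linearity we may take $M=1$. The maximum principle gives $|w|\le\kappa$. Let $E_k=\sum_{i_1,\dots,i_k}(\partial_{i_1}\cdots\partial_{i_k}w)^2$. Differentiating the equation shows that, for $|\beta|=k\le3$,
\[
|A:D^2(D^\beta w)|\le P_d\Bigl(1+\sum_{l\le k+1}E_l^{1/2}\Bigr).
\]
For any smooth $v$ we have $A:D^2(v^2)\ge2\kappa^{-1}|\nabla v|^2+2v\,A:D^2v$. Sum this over the derivatives of order $k$ and use Young's inequality. For some $1\le R_0\le P_d$ we obtain
\[
A:D^2E_k\ge\kappa^{-1}E_{k+1}-R_0(1+E_0+\dots+E_k),\qquad0\le k\le3 .
\]
Let $\mu=8\kappa R_0$ and $E=\sum_{k=0}^3\mu^{-k}E_k$. At a maximum point of $E$,
\[
0\ge A:D^2E\ge\kappa^{-1}\mu(E-E_0)-4R_0(1+E).
\]
Thus $\max E\le1+2\kappa^2$, and $E_k\le\mu^k(1+2\kappa^2)$ everywhere for $k\le3$.
\end{proof}

Next we freeze the coefficients. Let $g$ be periodic and Borel measurable with $|g|\le\kappa$, and let $\xi$ be a standard Gaussian vector. For $0<t\le1$ and symmetric matrices $\mathsf A\succeq(2\kappa)^{-1}I$, set
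\[
G_t(x,\mathsf A)=\E\,g\bigl(x+\sqrt{2t}\,\mathsf A^{1/2}\xi\bigr),\qquad U_t(x)=G_t(x,A(x)).
\]

\begin{lemma}\label{frozen}
The function $U_t$ is smooth and periodic, and
\[
\|U_t\|_{W^{3,\infty}}\le P_dt^{-3/2},\qquad|\partial_tU_t+\cL U_t|\le P_dt^{-1/2}.
\]
Moreover, $G_t(x,\cdot)$ is $P_d$-Lipschitz, uniformly in $x$ and $t$.
\end{lemma}

\begin{proof}
Let $\gamma_{\mathsf A}$ be the centered Gaussian density with covariance $\mathsf A$. Then
\[
G_t(x,\mathsf A)=\int g(\sqrt{2t}\,z)\,\gamma_{\mathsf A}\bigl(z-x/\sqrt{2t}\bigr)\,dz .
\]
A derivative of $\gamma_{\mathsf A}$ in an entry of $\mathsf A$ is a constant multiple of a second derivative in $z$. A $z$-derivative of bounded order equals $\gamma_{\mathsf A}$ times a sum of boundedly many monomials of bounded degree in the entries of $\mathsf A^{-1}$ and $\mathsf A^{-1}z$. Under $\gamma_{\mathsf A}$, the entries of $\mathsf A^{-1}z$ are Gaussian with variance at most $2\kappa$. So these derivatives have $L^1(\R^d)$ norm at most $P_d$.

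It follows that a derivative of $G_t$ of order $i$ in $x$ and order $j$ in $\mathsf A$, with $i+j\le3$, is bounded by $P_dt^{-i/2}$. This gives the Lipschitz bound and, by the chain rule, the first estimate. Finally, $\partial_tG_t=\mathsf A:D_x^2G_t$. This cancels the only terms of $\cL U_t$ that contain two $x$-derivatives of $G_t$.
\end{proof}

\subsection{Approximation of the solution in $H^2$}

\begin{proof}[Proof of Theorem~\ref{t3}]
Suppose first that $u$ is tractable in $H^2$. Its derivatives of order at most two are then tractable in $L^2$, and their norms are at most $P_d$ by Lemma~\ref{apriori}(a). Multiplying their approximants by uniform approximants of $A$, $b$ and $c$ shows that $F=\cL u$ is tractable in $L^2$.

Conversely, let $F$ be tractable in $L^2$ and fix $0<\eps<1$. Below, $R$ denotes quantities of the form $C(d/\eps)^C$. Take a network of size $S\le R$ within $\eps$ of $F$. Clip it at level $\kappa$, and let $g$ be its periodic extension from $[0,1)^d$. Then $\|F-g\|_2\le\eps$.

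\emph{Step 1: decomposition of the solution.} Let $T=\eps^2$ and $\tau=4^{-J}T$. By Lemma~\ref{var},
\[
\|g(\cdot+z)-g\|_1\le\kappa\,2^{CS^2}\sum_i|z_i|,\qquad z\in\R^d.
\]
Since $\kappa^{-1}I\preceq A\preceq d\kappa I$, we have $\gamma_{A(x)}\le(d\kappa^2)^{d/2}\gamma_{d\kappa I}$. Therefore
\[
\|U_\tau-g\|_2^2\le2\kappa\|U_\tau-g\|_1\le P_d\,(d\kappa^2)^{d/2}\,2^{CS^2}\sqrt\tau .
\]
Fix an integer $J\le R$ for which the right side is at most $\eps^2$. Put $v=\int_\tau^TU_t\,dt$, and let $w$ be the smooth periodic solution of $\cL w=U_T$. Lemma~\ref{frozen} gives $|\cL v-U_\tau+U_T|\le P_d\eps$. Hence $\|\cL(v+w)-F\|_2\le P_d\eps$. By Lemmas~\ref{apriori} and~\ref{frozen},
\begin{equation}\label{split}
\|u-v-w\|_{H^2}\le P_d\eps,\qquad\|w\|_{W^{3,\infty}}\le R .
\end{equation}
With $t_j=2^{-j}\eps$, we also have
\begin{equation}\label{pieces}
v=\sum_{j=0}^{J-1}v_j,\qquad v_j=\int_{t_j^2/4}^{t_j^2}U_t\,dt,\qquad|v_j|_{W^{3,\infty}}\le P_d/t_j .
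\end{equation}

\emph{Step 2: the coefficients.} Let $0<\eta\le1/(2\kappa)$, to be chosen later. Call a network \emph{small} if its size is polynomial in $d/(\eps\eta)$. Binary search with $H$ neurons computes $\{y\}$ exactly on $[-2^k,2^k)$, with size $Ck$. All points used below lie in a box whose side is polynomial in $d/\eta$. On this box, periodic extensions of small networks are therefore small extended networks.

There are small extended networks $\tilde b$, $\tilde c$ and $B$, with $B$ a symmetric matrix, such that at every point of the box
\[
|\tilde b-b|\le\eta,\qquad|\tilde c-c|\le\eta,\qquad\|B^2-A\|_{\rm op}\le\eta .
\]
To construct $B$, take a symmetric approximant $\tilde A$ with $\|\tilde A-A\|_{\rm op}\le\eta/2$, and set $B=\pi(\tilde A)$. Here $\pi$ is a polynomial with $|\pi(s)^2-s|\le\eta/2$ on $[0,2d\kappa]$. A Bernstein polynomial for $\sqrt s$ of degree polynomial in $d/\eta$ has this property, and Horner's rule evaluates $\pi(\tilde A)$ exactly.

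\emph{Step 3: the values of $v_j$.} Let $Y_{t,\xi}(x)=g(x+\sqrt{2t}\,B(x)\xi)$ if $|\xi|^2\le d/\eta$, and $Y_{t,\xi}=0$ otherwise. This is a small extended network bounded by $\kappa$. The discarded event has probability at most $\eta$, and $B\xi$ has covariance $B^2$. The Lipschitz bound of Lemma~\ref{frozen} gives
\begin{equation}\label{Y}
|\E_\xi Y_{t,\xi}-U_t|\le P_d\eta,\qquad0<t\le1 .
\end{equation}
Now $t_j^{-2}v_j=\frac34\E U_t$ for $t$ uniform on $[t_j^2/4,t_j^2]$. By Lemmas~\ref{sample}(a) and~\ref{emul}(c), $t_j^{-2}v_j$ is within $P_d\eta$ in $L^2$ of a small $\sigma$-network.

\emph{Step 4: the values of $w$.} Let $\delta=\eta^2$ and $k_*=\lceil\delta^{-2}\rceil$. Take independent vectors $\zeta_k$, uniform on $\{-1,1\}^d$. Starting from $X_0=x$, define up to time $k_*$
\[
X_{k+1}=X_k+\delta\tilde b(X_k)+\sqrt{2\delta}\,B(X_k)\zeta_k,\qquad
\Pi_k=\prod_{l<k}\bigl(1-\delta\tilde c(X_l)\bigr).
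\]
Then $0\le\Pi_k\le(1-\delta/(2\kappa))^k$, and so $\delta\sum_k\Pi_k\le2\kappa$. Given $X_k$, the increment has mean $\delta\tilde b$, second moment $2\delta B^2+\delta^2\tilde b\tilde b^{\mathsf T}$, and length at most $P_d\sqrt\delta$. Taylor's theorem, \eqref{split} and $\cL w=U_T$ give
\[
\bigl(1-\delta\tilde c(X_k)\bigr)\E[w(X_{k+1})\mid X_k]=w(X_k)-\delta U_T(X_k)+O(R\delta^{3/2}).
\]
Multiply by $\Pi_k$, take expectations, and sum over $k<k_*$. The sum telescopes, and $\Pi_{k_*}\le e^{-1/(2\kappa\delta)}\le2\kappa\delta$. Using \eqref{Y} with $\xi$ independent of the $\zeta_k$, we find that uniformly on $\Omega$
\[
w(x)=\E\Bigl[\delta\sum_{k<k_*}\Pi_kY_{T,\xi}(X_k)\Bigr]+O(R\eta).
\]
For fixed $\xi$ and $(\zeta_k)$, the expression in brackets is a small extended network in $x$, bounded by $2\kappa^2$. By Lemmas~\ref{sample}(a) and~\ref{emul}(c), $w$ is within $R\eta$ in $L^2$ of a small $\sigma$-network.

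\emph{Step 5: from values to derivatives.} Apply Lemma~\ref{scale} with $m=p=2$ to each $v_j$ at scale $t_j$, using \eqref{pieces} and Step 3. Apply it to $w$ at scale $1$, using \eqref{split} and Step 4. This gives $J+1$ small networks, each with $H^2$ error at most $R\eta^{1/3}$. Neither $J$ nor $R$ depends on $\eta$. So we can choose $\eta$, with $1/\eta$ polynomial in $d/\eps$, such that $(J+1)R\eta^{1/3}\le\eps$. By \eqref{split} and Lemma~\ref{emul}(a), a $\sigma$-network of size polynomial in $d/\eps$ is within $P_d\eps$ of $u$ in $H^2$. Replacing $\eps$ by $\eps/P_d$ finishes the proof.
\end{proof}

\section{Conclusion}

For general activations, Sobolev approximation reduces to approximation of values, function by function and with losses polynomial in the dimension. With additional smoothness, the values of the target suffice. Without it, the values of the top derivatives are what is needed, and for the elliptic equations above, the values of the source.

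Three questions remain. First, we do not bound the weights, and we have not optimized the polynomial exponents. Second, our results concern the existence of networks and say nothing about finding them by training. Third, Theorem~\ref{t3} allows rough sources but assumes smooth coefficients. We do not know whether a polynomial bound holds in $H^1$ when the coefficients are merely bounded, elliptic and tractable.

\appendix
\section{Verification of the Two Conditions}\label{app}

Condition~\ref{c1} is trivial for $\relu^{m+1}$. Each other activation in Table~\ref{tab} is $C^m$, and is smooth near some point where $\sigma''\ne0$. Rescaled second differences at that point converge to $x^2$ in $C^m_{\rm loc}$. Hence products are $C^m_{\rm loc}$ limits of networks of fixed size.

For these activations, an affine function $s$ of either $\sigma(x)$ or $(\sigma(x)-\sigma(0))/x$ satisfies
\[
|s^{(k)}(x)-H^{(k)}(x)|\le C|x|^{-k-1},\qquad x\ne0,\quad0\le k\le m .
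\]
This is the quasi-decay condition checked in \cite[Appendix A]{YH}. Indeed, $s-H$ has bounded derivatives on each side of $0$. At each infinity it is a convergent power series in $1/x$ without constant term, plus a function that decays exponentially with all its derivatives.

For every $K$, the function $x^{m+1}s(Kx)$ is a limit of networks of one fixed size. By Leibniz's rule, the derivative of order $k\le m$ of $x^{m+1}(s(Kx)-H(x))$ is at most $C|x|^{m-k}/K$ in absolute value. Letting $K\to\infty$ gives Condition~\ref{c1}, as in \cite{YH}.

For Condition~\ref{c2}, the sigmoid $S$ satisfies $S'=S(1-S)$, and $\tanh'=1-\tanh^2$. We have $\mathrm{SiLU}=xS$ and $\mathrm{Softplus}'=S$. The function $V=\tanh\circ\,\mathrm{Softplus}$ satisfies $V'=(1-V^2)S$, and $\mathrm{Mish}=xV$. For $\arctan$, use $u_1=(1+x^2)^{-1}$, with $u_1'=-2xu_1^2$, and a primitive of $u_1$. For GELU, use $u_1=e^{-x^2/2}$, with $u_1'=-xu_1$, and a primitive of $u_1$.

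\begin{thebibliography}{99}\small
\bibitem{CLL} Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. \emph{NeurIPS}, 2021.
\bibitem{DLM} T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. \emph{Neural Networks} 143, 2021.
\bibitem{DM} T. De Ryck and S. Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. \emph{NeurIPS}, 2022.
\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{EY} W. E and B. Yu. The deep Ritz method. \emph{Commun. Math. Stat.} 6, 2018.
\bibitem{GH} P. Grohs and L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. \emph{IMA J. Numer. Anal.} 42, 2022.
\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284, 2023.
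\bibitem{GKP} I. G\"uhring, G. Kutyniok and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. \emph{Anal. Appl.} 18, 2020.
\bibitem{GR} I. G\"uhring and M. Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks} 134, 2021.
\bibitem{HJKN} M. Hutzenthaler, A. Jentzen, T. Kruse and T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{SN Partial Differ. Equ. Appl.} 1, 2020.
\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{Kho} A. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{Kol} A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
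\bibitem{LYZ} B. Li, H. Yang and S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975, 2026.
\bibitem{LY} X. Li and Yunfei Yang. Error bounds in Sobolev norms for approximations with norm constrained ReLU neural networks. arXiv:2609.19937, 2026.
\bibitem{LZ} Y. Li and G. Zhang. Some super-approximation rates of ReLU neural networks for Korobov functions. Preprint, 2025.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{LLW} Y. Lu, J. Lu and M. Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations. \emph{COLT}, 2021.
\bibitem{MLR} T. Marwah, Z. Lipton and A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. \emph{NeurIPS}, 2021.
\bibitem{Nag} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
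\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RPK} M. Raissi, P. Perdikaris and G. Karniadakis. Physics-informed neural networks. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{Sie} J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{YH} Yahong Yang and J. He. Deep neural networks with general activations: super-convergence in Sobolev norms. arXiv:2508.05141, 2025.
\bibitem{Yang} Yunfei Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.
\bibitem{ZLZ} S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.} 25, 2024.
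\end{thebibliography}

\end{document}
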